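# Rademacher Observations and the Decision Boundaries of Shallow Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard weight-independent bounds on the geometry of a one-hidden-layer sigmoid classifier come from Khovanskii's theory and are exponential in the width. We prove polynomial bounds, in every input dimension and for arbitrary real weights. Outside a δ fraction of any ball, the sign of a network of width m on ℝ^d is certified by piecewise polynomials of degree poly(m, d, log(1/δ)). It follows that a random input lies within ε of the decision boundary with probability at most ε·poly(m, d, log(1/ε)). In fixed dimension, the Betti numbers of the decision region are polynomial in the width once exponentially small features are disregarded. The main difficulty is to rule out near-total cancellation between neurons of very different scales, and one ingredient of our proof is the product identity behind Rademacher observations.

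## 1 Introduction

We study the following question:

> *How intricate can the decision boundary of a shallow sigmoid network be, when nothing is assumed about its weights?*

For threshold and ReLU neurons, hyperplane arrangements give the answer. For the logistic sigmoid and tanh, the usual tool is Khovanskii's theorem [11], which carries a factor exponential in the squared width. Taking logarithms makes this acceptable for the VC dimension [10], but geometric quantities inherit the whole factor [3, 8].

Bianchini and Scarselli [3] showed that the Betti numbers of shallow arctangent networks grow polynomially with the width. For tanh they obtained only an exponential bound. Lezeau and Lotz [13] recently studied the volume near the decision boundary, which is the probability that a small perturbation can change a prediction. Their general bound is also exponential. It becomes polynomial in the width for one hidden layer when the hidden weights have a common denominator and bounded numerators, because the network then reduces to a Laurent polynomial. Arbitrary real weights allow no such reduction.

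Our starting point is the observation of Nock, Patrini and Friedman [15] that exponentiating a logistic loss gives a sum of exponentials indexed by subset sums of the data. They call these subset sums *Rademacher observations*, or rados. The common denominator of a sigmoid network has this form, and counting its terms gives exponential bounds, as in [17]. We use two other properties of the identity. The product vanishes at the complex poles of chosen neurons. The sum shows that multiplying by it shifts each frequency only by a rado, which is short when those neurons have small slopes.

Our first contribution is a quantitative non-cancellation theorem, whose proof uses these properties to remove some of the poles. The second is a structure theorem in all dimensions: up to a set of tiny volume, the two decision regions are semialgebraic of low degree. The third is the resulting pair of geometric bounds.

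The volume bound settles the polynomial dependence on width for arbitrary real weights, up to a power of log(1/ε), and is polynomial in the dimension too. The topological bound settles the tanh case of [3] at every exponentially fine resolution. We do **not** bound the exact Betti numbers, a problem that contains a well-known question about sparse polynomials. Our exponents are large absolute constants.

Several ingredients have precedents. Complex poles identify networks in [1, 7], and colliding neurons are grouped in [4]. Our lower bounds on power sums follow Turán [16], and the truncated Möbius sum is the classical mollifier of analytic number theory. Coarse counting by polynomial approximation appears in [6, 18].

§2 presents the non-cancellation theorem, §3 the structure theorem and §4 the geometric bounds. Proofs are collected in §6.

## 2 Rados and sigmoid networks

A *network* is a function $f(x)=a_0+\sum_l a_l\sigma(w_l\cdot x+b_l)$ on $\mathbb R^d$, where $\sigma(t)=1/(1+e^{-t})$ and all parameters are real. Since $\tanh t=2\sigma(2t)-1$, this includes tanh networks.

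**Lemma 1.** *For affine functions $(t_l)_{l\in S}$, let $t_A=\sum_{l\in A}t_l$ be the rado of $A\subseteq S$. Then*
$$\prod_{l\in S}(1\pm e^{t_l})=\sum_{A\subseteq S}(\pm1)^{|A|}e^{t_A}.$$

The proof is to expand the product. With the plus sign, taking logarithms gives the equivalence of losses in [15]. We need the minus sign, because we split every neuron in two:
$$\sigma(t)=B(t)-2B(2t),\qquad B(t)=\frac{e^t}{1-e^t}=-1-B(-t).$$
From now on $f=a_0+\sum_{l\le m}a_lB(t_l)$. We call its terms *units*, and the two units of one neuron *partners*. Thus $m$ is twice the width. By padding, we may assume that $m$ exceeds any fixed constant.

In one variable, write $t_l=w_lz-\beta_l$ with $w_l>0$, and put $c_l=\beta_l/w_l$. A unit has two descriptions:

- It has *poles* $p_{lk}=(\beta_l+2\p\mathrm ik)/w_l$, $k\in\mathbb Z$, with residue $-a_l/w_l$.
- Near $z=0$, it is a constant plus the *harmonics* $\pm a_le^{\pm kt_l}$, $k\ge1$, where $\pm$ is the sign of $\beta_l$.

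Nearly identical units can cancel to any degree, so we measure them together.

**Definition.** Given $J$, link two units if their points $(\log w_l,\beta_l)$ are within $J^{-10}$. The connected components are the *groups*. For a group $G$, let $w_G,\beta_G,c_G$ be the parameters of a fixed member, and set
$$\|G\|=\sup_\phi\Big|\sum_{l\in G}a_l\phi(\log w_l,\beta_l)\Big|.$$
Here $\phi$ ranges over holomorphic functions bounded by 1 on the bidisc of radius $J^{-3}$ about $(\log w_G,\beta_G)$.

**Theorem 2.** *There is an absolute integer $C_0$ such that the following holds with $J=m^{C_0}$. For every univariate network with all $\beta_l\ne0$, some $j\in[J,2J]$ satisfies*
$$\|G\|\,w_G^j\,e^{-J|\beta_G|}\le e^{J^2}|f^{(j)}(0)|\quad\text{for every group }G.$$

(Proved in §6.2.) So distinct groups cannot hide one another beyond a factor $e^{\mathrm{poly}(m)}$, whatever their slopes.

## 3 From networks to polynomials

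Let $\mathbb B$ be the unit ball, with volume normalized to 1, and let $0<\delta\le1/10$. The weights are unrestricted, so rescaling gives the same results for every ball.

An *exponential polynomial* is a function $\sum_\lambda P_\lambda(x)e^{\lambda\cdot x}$ with real frequencies $\lambda$ and real polynomial coefficients. Its *order* is $\sum_\lambda(1+\deg P_\lambda)$.

**Lemma 3.** *Let $g\not\equiv0$ have order at most $n$. The following hold for some $D=(nd\log(1/\delta))^{O(1)}$.*

*(a) There are at most $n$ affine functions $\ell_\nu$, whose gradients are frequencies of $g$, such that $\Phi=\max_\nu e^{\ell_\nu}$ satisfies $|g|\le n\Phi$ on $\mathbb B$, and $|g|\ge e^{-D}\Phi$ outside volume $\delta$.*

*(b) There are at most $D$ hyperplanes, and on each of their cells a polynomial $P$ of degree at most $D$, such that $g$ has the sign of $P$ wherever $|P|>1$ in $\mathbb B$. Moreover, $|P|>1$ outside volume $\delta$.*

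(Proved in §6.3.) Clearing the denominators of a network gives exponential order, so the lemma does not apply directly. Theorem 2 lets us truncate first.

**Theorem 4.** *Let $f\not\equiv0$ be a network. For some $D=(md\log(1/\delta))^{O(1)}$, the ball $\mathbb B$ can be partitioned, up to a null set, into at most $D^d$ open convex cells with the following properties. Each cell is cut out by at most $D$ hyperplanes, and each line meets at most $D$ cells. Each cell $\mathcal C$ carries polynomials $P_{\mathcal C},\tilde P_{\mathcal C}$ of degree at most $D$ such that, for*
$$S_\pm=\bigcup_{\mathcal C}\{x\in\mathcal C: P_{\mathcal C}(x)>1,\ \pm\tilde P_{\mathcal C}(x)>1\},$$
*we have $\pm f>0$ on $S_\pm$ and $\mathrm{vol}(S_+\cup S_-)\ge1-\delta$.*

(Proved in §6.4.) The sets $S_\pm$ contain no misclassified point. This lets us control even those parts of the boundary that enclose almost no volume.

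## 4 Robustness and topology

**Theorem 5.** *For every network $f\not\equiv0$ and $0<\varepsilon\le1/10$,*
$$\mathrm{vol}\{x\in\mathbb B:\mathrm{dist}(x,f^{-1}(0))\le\varepsilon\}\le\varepsilon\,(md\log(1/\varepsilon))^{O(1)}.$$

(Proved in §6.5.) Hence every shallow sigmoid classifier is stable at most inputs under perturbations of inverse polynomial size.

Let $\Omega=\{x\in\mathbb B:f(x)>0\}$. Write $\Omega^{+\varepsilon}$ for its open ε-neighbourhood, and $\Omega^{-\varepsilon}$ for the set of centres of ε-balls contained in $\Omega$.

**Theorem 6.** *(a) At most $(md\log(1/\delta))^{O(d)}$ components of $\Omega$ have volume greater than $\delta$.*

*(b) For $0<\varepsilon\le1/10$, the map $H_*(\Omega^{-\varepsilon};\mathbb Q)\to H_*(\Omega^{+\varepsilon};\mathbb Q)$ has rank at most $(md\log(1/\varepsilon))^{\mathrm{poly}(d)}$.*

(Proved in §6.6.) In fixed dimension, both bounds stay polynomial at resolution $2^{-\mathrm{poly}(m)}$. An exponent linear in $d$ is necessary in (a), as one sees by summing $d$ univariate square waves.

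Some resolution parameter is hard to avoid. We have $e^T\sigma(w\cdot x-T)\to e^{w\cdot x}$ as $T\to\infty$, so networks approximate $\eta-F^2-G^2$ for exponential sums $F,G$. A polynomial bound on *all* components for $d=2$ would therefore bound the nondegenerate positive solutions of two sparse equations by a polynomial in their number of terms. To our knowledge that question [12] remains open.

## 5 Conclusion

With one hidden layer, arbitrary real weights create only polynomial geometric complexity outside an exponentially small volume. Practical exponents, exact Betti numbers, and the conjecture of [13] for deeper networks are left open.

## References

1. F. Albertini, E. Sontag, V. Maillot. Uniqueness of weights for neural networks. In *Artificial Neural Networks with Applications in Speech and Vision*, 1993.
2. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed., 2006.
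3. M. Bianchini, F. Scarselli. On the complexity of neural network classifiers. *IEEE TNNLS* 25, 2014.
4. I. Bioli, I. C. Gonnella, C. Marcati, F. Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553.
5. P. Borwein, T. Erdélyi. A sharp Bernstein-type inequality for exponential sums. *J. Reine Angew. Math.* 476, 1996.
6. L. Buhovsky et al. Coarse nodal count and topological persistence. arXiv:2206.06347.
7. C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.
8. B. Gharesifard. On the topology of neural network superlevel sets. arXiv:2603.02973.
9. A. E. Ingham. On the difference between consecutive primes. *Quart. J. Math.* 8, 1937.
10. M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS* 54, 1997.
11. A. Khovanskii. *Fewnomials*, 1991.
12. P. Koiran, N. Portier, S. Tavenas. On the intersection of a sparse curve and a low-degree curve. *Discrete Comput. Geom.* 53, 2015.
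13. P. Lezeau, M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370.
14. F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5, 1993.
15. R. Nock, G. Patrini, A. Friedman. Rademacher observations, private data, and boosting. arXiv:1502.02322.
16. P. Turán. *On a New Method of Analysis and its Applications*, 1984.
17. Y. Xia, Z. Xu. Finite samples for shallow neural networks. arXiv:2503.12744.
18. Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*, 2004.

## 6 Appendix — Proofs

### 6.1 Tools

Let $h\not\equiv0$ be a univariate exponential polynomial of order $n$, with frequencies in $[-W,W]$. We use four classical results.

- **Descartes.** $h$ has fewer than $n$ real zeros.
- **Turán–Nazarov [14].** For an interval $I$ and a measurable $E\subseteq I$, $\sup_I|h|\le e^{W|I|}\,O(|I|/|E|)^{n-1}\sup_E|h|$.
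- **Borwein–Erdélyi [5].** $|h'(x)|\le(2n/r)\sup_{[x-r,x+r]}|h|$. Iterating gives $|h^{(q)}(x)|\le(2nq/r)^q\sup_{[x-r,x+r]}|h|$. Complex coefficients are handled by rotating and taking real parts.
- **Ingham [9].** For large $X$ and $X^{-1/4}\le\theta\le1$, the interval $[X,(1+\theta)X]$ contains at least $\theta X/(2\log X)$ primes.

The two inequalities are usually stated for constant coefficients. They extend to polynomial coefficients by taking limits.

**Lemma 7.** *For $T>4W$, the set $\{|h'|>T|h|\}$ has length $O(n^2/T)$.*

*Proof.* Cut the line at the zeros of $h$ and $h'\pm Th$. This gives $O(n)$ intervals. On an interval of length $s$ inside the set, $|h|$ is monotone with logarithmic rate at least $T$. Apply Turán–Nazarov with $E$ the half on which $|h|$ is smaller. Then $e^{Ts/2}\le e^{Ws+O(n)}$, so $s=O(n/T)$. ∎

**Lemma 8.** *Let $z_1,\dots,z_n\in\mathbb C$, with repetitions allowed, and let $0<\epsilon\le1$. Let $\phi$ be holomorphic on their $\epsilon$-neighbourhood, with $|\phi|\le1$ and with $\phi=0$ where $|z|>2$. Then its Hermite interpolant of degree less than $n$ has coefficients of total modulus $O(1/\epsilon)^n$. In two variables, on a product of such neighbourhoods, the bound is $O(1/\epsilon)^{2n}$.*

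*Proof.* Put $\omega(z)=\prod_\nu(z-z_\nu)/(1+|z_\nu|)$. The interpolant is
$$\frac1{2\pi\mathrm i}\oint\frac{\phi(\zeta)}{\omega(\zeta)}\,\frac{\omega(\zeta)-\omega(z)}{\zeta-z}\,d\zeta,$$
integrated over the boundary of the $\epsilon/2$-neighbourhood. Where $|\zeta|\le2$, we have $|\omega(\zeta)|\ge(\epsilon/10)^n$, and the last quotient has coefficient sum at most $2^n$. For two variables, apply the formula twice. ∎

We use the two-variable form as follows. Let $H$ be a set of units containing a group $G$. Let $(z,z')$ be holomorphic coordinates on the bidisc of $G$, of modulus at most $3/2$, that distort distances by at most $J^{O(1)}$. Suppose that $H\setminus G$ is $J^{-O(1)}$-separated from $G$ in these coordinates. Let $u$ be holomorphic on the bidisc, with $|u|\ge J^{-O(1)}$. Take $\epsilon=J^{-O(1)}$ small enough, and interpolate $\phi/u$ on the components that contain a unit of $G$ and zero on the others. This gives
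$$\|G\|\le J^{O(m)}\max_{0\le a,b<m}\Big|\sum_{l\in H}a_lu_lz_l^a(z'_l)^b\Big|.\tag{1}$$

### 6.2 Proof of Theorem 2

Choose absolute integers $1\ll C_1\ll C_2\ll C_0$ in that order. Then take $m$ large, so that in particular $\log J\le m$. Put
$$\kappa=\frac1{1000m},\qquad\Lambda=m^{C_1},\qquad\rho=\frac1{\Lambda m^4}.$$
Pick an integer $K\in[m^{C_2},2m^{C_2}]$ such that no $|\beta_l|$ is within a factor $1\pm10\kappa$ of $K$ or of $J/K$. Less than a tenth of the candidates are excluded.

We use the following conventions.

- $M$ denotes $m^{O(1)}$ with exponent independent of $C_0,C_1,C_2$.
- $Q$ denotes $K^{O(1)}$ with exponent independent of $C_0$, so $Q\le J^{0.001}$.
- Both may change from line to line. *Negligible* means $\exp(-\Omega(J^{0.01}))$.
- Estimates for one unit hold throughout the bidisc of its group. Multiplying by $\|G\|$ therefore bounds the sum over $G$.

**Step 1: truncation.** Call a unit *low* if $|\beta_l|<K$, *high* if $|\beta_l|>J/K$, and *middle* otherwise. Write
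$$f=\text{const}+f_{\rm lo}+f_{\rm mid}+f_{\rm hi}+f_{\rm rem}.$$
Here $f_{\rm lo}$ collects the principal parts of the low units at their poles with $|k|\le K$. The real poles of two low partners cancel and are deleted. The function $f_{\rm mid}$ collects all harmonics of the middle units, and $f_{\rm hi}$ the harmonics of the high units with $k\le K$.

Both $f_{\rm lo}^{(j)}(0)/j!$ and $f_{\rm hi}^{(j)}(0)$ are power sums $s_j=\sum_\nu\alpha_\nu z_\nu^j$ with at most $n=3mK$ nodes. The nodes are reciprocal poles and frequencies respectively. Link nodes at relative distance at most $J^{-20}$, and call the components *clusters*. For a cluster $C$ with a fixed member $z_C$, let $\|C\|=\sup|\sum_C\alpha_\nu\phi(z_\nu)|$, over holomorphic $\phi$ bounded by 1 on $|z/z_C-1|\le J^{-3}$. Apply Lemma 8 in the variable $z/z_C$, interpolating $\phi(z)(z/z_C)^{-j}$ near $C$ and zero elsewhere. For $j\le2J$ we get
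$$\max_{0\le t<n}|s_{j+t}|\,|z_C|^{-j-t}\ge e^{-Q}\|C\|.\tag{2}$$
Define
$$X_j=j!\max_{C\text{ low}}\|C\||z_C|^j,\qquad Y_j=\max_{C\text{ high}}\|C\||z_C|^j,\qquad U_j=j!\max_{G\text{ middle}}\|G\||c_G|^{-j},$$
and $Z_j=\max(X_j,Y_j,U_j)$. Up to a factor $O(n)$, these bound the $j$th derivatives of the three parts. For the middle part, this follows from $\sum_k(kw)^je^{-k|\beta|}\le2j!|c|^{-j}$.

We claim that for $J\le j\le(1+\kappa)J$,
$$j!\,\|G\|\,w_G^j\,|\beta_G+1.2\pi\mathrm iK|^{-j}\le e^QX_j\quad(G\text{ low}),\tag{3}$$
$$\|G\|(Kw_G)^je^{-K|\beta_G|}\le e^{-\kappa^2J}Y_j\quad(G\text{ high}).\tag{4}$$

*Proof of (3).* Consider primes $q\in(K/2,0.6K]$. Suppose that a $q$th pole of $G$ is linked to a pole $p_{lk}$. If $k=q$, then $l\in G$. Otherwise $1\le k\le K<2q$, and $w_l/w_G$ is within $J^{-9}$ of the reduced fraction $k/q$. Such fractions differ by at least $K^{-2}$, so each $l$ spoils at most one prime.

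For an unspoiled $q$, the $q$th poles of $G$ form a union of clusters. With $y_l=w_G/w_l$ and $a<2m$, this gives
$$\Big|\sum_{l\in G}a_ly_l^{a+1}(\beta_l+2\pi\mathrm iq)^a\Big|\le e^Q\,\frac{X_j}{j!}\Big(\frac{|\beta_G+1.2\pi\mathrm iK|}{w_G}\Big)^j.$$
The sum is a polynomial in $q$. Lagrange interpolation at $2m$ unspoiled primes gives the same bound for $\sum_Ga_ly_l^{a+1}\beta_l^b$ whenever $b<m\le a<2m$. Now apply (1) in the coordinates $(y,\beta/K)$.

*Proof of (4).* Let $H$ consist of the high units with the same sign of $\beta$ as $G$ that are connected to $G$ by steps of at most $J^{-10}$ in $\log w$. Consider primes $q\in[(1-4\kappa)K,(1-2\kappa)K]$. As above, for all but $m$ of them, the $q$th harmonics of $H$ form a union of clusters.

Put $T(\xi)=(\xi w_G)^je^{-\xi|\beta_G|}$. Its logarithmic derivative is at most $-4\kappa J/K$ for $\xi\ge(1-4\kappa)K$. So at each unspoiled prime $\xi=q$,
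$$\sum_{a<m}\Big(\sum_{l\in H}a_l(w_l/w_G)^ae^{\xi(|\beta_G|-|\beta_l|)}\Big)^2\le\Big(\frac{MY_j}{T(K)e^{8\kappa^2J}}\Big)^2.$$
By Descartes' rule, the real $\xi$ satisfying this inequality form $O(m^2)$ intervals. There are more than $m^4$ unspoiled primes, so one interval contains $m$ consecutive integers in $[0,K]$. Applying (1) in the coordinates $(w/w_G,e^{|\beta_G|-|\beta|})$ proves (4).

For low units, $|\beta+2\pi\mathrm iK|\ge1.6\,|\beta+1.2\pi\mathrm iK|$. Summing the omitted poles and harmonics, (3) and (4) give $|f_{\rm rem}^{(j)}(0)|\le e^{-\kappa^2J/2}Z_j$. Together with the definition of $U_j$, they also give $\|G\|w_G^je^{-J|\beta_G|}\le e^{O(J\log J)}Z_j$ for every group. It therefore suffices to find $j$ with $|f^{(j)}(0)|\ge e^{-J}Z_j$.

Suppose there is none. Then $Z_j>0$ and
$$|(f_{\rm lo}+f_{\rm mid}+f_{\rm hi})^{(j)}(0)|\le2e^{-\kappa^2J/2}Z_j\qquad(J\le j\le(1+\kappa)J).\tag{5}$$
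The remaining steps derive a contradiction.

**Step 2: the middle part is essentially the largest.** Let $Q_0$ be the value of $Q$ in (2), with $Q_0\ge n$. We claim that every run of $Q\sqrt J$ indices in this range contains one with $\max(X_j,Y_j)\le e^{3Q_0}U_j$.

Split the run into at most $2n$ pieces on which the maximizing clusters are fixed. On each piece, $\log(X_j/Y_j)$ has second differences at least $1/(3J)$. So it lies in $[-3Q_0,3Q_0]$ only on at most two runs of length $O(\sqrt{Q_0J})$. If the claim failed, one of $X_j,Y_j$ would exceed both the other and $U_j$ by a factor $e^{3Q_0}$ on $n$ consecutive indices of one piece. The same holds if one of them is identically zero. Then (2) would contradict (5).

Put $L=\lfloor\kappa^3J\rfloor$. Choose a window $|j-j_0|\le4L$ in our range on which one group $G_*$ attains $U_j$. Rescale $z$, reflect it if necessary, and multiply $f$ by a constant, so that $c_{G_*}=1$ and $\|G_*\|=1$. Then $U_j=j!$ on the window, and
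$$Z_j\le e^Qj!\qquad(|j-j_0|\le3L).\tag{6}$$
For a low cluster, (6) holds because $\log(\|C\||z_C|^j)$ is affine in $j$. For a high cluster, $\log(\|C\||z_C|^j/j!)$ is concave with second differences $O(1/J)$, and any interior maximum is within $Q\sqrt J$ of an index supplied by the claim.

Discard the low clusters with $|z_C|\notin[1/2,2]$, the high clusters with $|z_C|/J\notin[1/2,2]$, and the middle groups with $|c_G|\notin[1/2,2]$. By (6), each contributes at most $e^Q1.9^{-L}j!$ when $|j-j_0|\le2L$. Let $F_{\rm lo}$ be the retained low part, and $F$ the retained middle and high parts. Then
$$|(F_{\rm lo}+F)^{(j)}(0)|\le e^{-L/2}j!\qquad(|j-j_0|\le2L).\tag{7}$$
For such $j$ and $0\le t\le j$, the Taylor coefficients of order $j-t$ of both functions at 0 are at most $e^Q3^t$. For $F$, this also holds at every point $\mathrm iy$ with $|y|\le1$.

**Step 3: the rado product removes the low poles.** Let $S$ be the set of low units with a retained pole. These have $3\le w_l\le13K$; for a real pole, use that the partner is not low. By Lemma 1,
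$$\mathcal R(z)=\prod_{l\in S}(1-e^{t_l(z)})=\sum_{A\subseteq S}(-1)^{|A|}e^{w_Az-\beta_A},\qquad w_A,|\beta_A|\le Q.$$
The sum gives $|\mathcal R^{(t)}(z)|\le e^QQ^t$ for $|\mathrm{Re}\,z|\le4$. By (7) and Leibniz's rule, the $j$th Taylor coefficient of $\mathcal R(F_{\rm lo}+F)$ is at most $e^{-L/3}$ for $|j-j_0|\le L$.

The product vanishes at each retained pole $p$, so
$$\frac{\mathcal R(z)}{z-p}=\int_0^1\mathcal R'(p+s(z-p))\,ds.$$
The right side is entire in $p$, and retained low clusters have norm at most $e^Q4^J$. Hence $|(\mathcal RF_{\rm lo})^{(j)}(0)|\le e^Q4^JQ^{j+1}\le e^{-J}j!$.

Put $V(j,y)=(\mathcal RF)^{(j)}(\mathrm iy)/j!$. For $|j-j_0|\le L$ we have $|V(j,0)|\le2e^{-L/3}$, and $|V(j,y)|\le e^Q$ when $|y|\le1$. Taylor's formula of order $t=\lfloor L/2\rfloor$ gives
$$|V(j,y)|\le2e^{-L/3}(1-|y|)^{-j-1}+e^Q\binom{j+t}{t}|y|^t\le e^{-L/4}\tag{8}$$
for $|j-j_0|\le L/2$ and $|y|\le y_*:=L/(100J)$. Note that $y_*\ge1/M$. From now on $|j-j_0|\le L/2$ and $|y|\le y_*/2$.

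**Step 4: filtering frequencies.** Write $F=\sum\alpha e^{\lambda z}$ as a sum of harmonics. Define
$$\psi_{j,y}(\lambda)=\frac{\lambda^je^{\mathrm i\lambda y}}{j!},\qquad\mathcal T\psi(\lambda)=\sum_A(-1)^{|A|}e^{-\beta_A}\psi(\lambda+w_A).$$
Then $V(j,y)=\sum\alpha\,\mathcal T\psi_{j,y}(\lambda)$. For $\lambda_0\in[J/4,4J]$, let $\chi(\lambda)=\exp(-(\lambda-\lambda_0)^2/(2\sqrt J))$ and
$$\tilde V(j,y,\lambda_0)=\sum\alpha\,\mathcal T(\chi\psi_{j,y})(\lambda).$$

In these sums, and with any other multiplier bounded by $Je^{|\mathrm{Im}\,\lambda|}$ in place of $\chi$,
$$\text{the harmonics with }\big||\lambda|-j\big|>J^{0.51}\text{ contribute negligibly.}\tag{9}$$
To see this, suppose first that $|\lambda|\ge J/100$. The shifts $w_A$ cost a factor $e^Q$. Comparing with (6) at the index $j\pm\lfloor J^{0.51}/2\rfloor$ gains a factor $\exp(-\Omega(J^{0.02}))$. Smaller frequencies belong to middle groups, of norm at most $2^{j}$, and contribute at most $e^Q(2e/50)^j$. Middle groups with $||c_G|-1|>J^{-0.9}$ are also negligible, by comparison with the indices $j\pm L$.

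We have $\chi(\lambda)=\int\hat\chi(s)e^{\mathrm i\lambda s}ds$ with $|\hat\chi(s)|\le J^{1/4}e^{-\sqrt Js^2/2}$. By (9), up to a negligible error,
$$\tilde V(j,y,\lambda_0)=\int_{|s|\le J^{-0.24}}\hat\chi(s)V(j,y+s)\,ds.\tag{10}$$
The same identity holds for any subcollection of groups. By (8), $\tilde V$ is negligible. Negative frequencies contribute negligibly to it.

Call a middle group with $|c_G-1|\le J^{-0.9}$ a *wall group*. Henceforth restrict $V$ and $\tilde V$ to the wall groups and the retained high clusters of positive frequency. The restricted $\tilde V$ is negligible. Integrating over $\lambda_0$ and using (9), so is the restricted $V$.

**Step 5: an amplitude for the wall.** Wall units have slopes in $[(1+9\kappa)K,(1-9\kappa)J/K]$. With $\eta_l=c_l-1$, we have $\|G\|e^{-\lambda\eta_G}\le1$ for $|\lambda-j_0|\le3L$.

Divide the wall units into *blocks* by cutting the sorted values $\log w_l$ at gaps larger than $1/m$. Slopes within a block differ by a factor at most $e$. For a block $I$, put
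$$\Theta_I(\tau,\lambda)=\sum_{l\in I}a_lw_l^{-1/2+\mathrm i\tau}e^{-\lambda\eta_l}.$$
Let $\tau_0=j_0y_*/4$ and $\Delta=\tau_0/(10m^3)\ge J/M$. Consider the squares centred at $(\tau_0,j_0)$ with half-sides $\Delta,2\Delta,\dots,m^3\Delta$.

On the largest square, $\max_I|\Theta_I|=O(m)$. On the smallest, its maximum is at least $J^{-O(m)}$, by (1) applied to $G_*$ in the coordinates $((w/w_{G_*})^{\mathrm i},e^{-\eta})$. So the maximum fails to double between some two consecutive squares. We obtain $\tau,\lambda_*$ and a block $I_*$ such that
$$\mathcal N:=|\Theta_{I_*}(\tau,\lambda_*)|\ge e^{-O(m^2)},$$
and $|\Theta_I|\le2\mathcal N$ for every $I$ on the square of half-side $\Delta$ about $(\tau,\lambda_*)$. Negligible quantities are much smaller than $e^{-Q}\mathcal N$.

For $v>0$, put $\xi_l=\log(w_l/v)$ and
$$A_I(v;\gamma,\lambda)=\sum_{l\in I}a_lw_l^{-1/2}\exp(\mathrm i\tau\xi_l-\lambda\eta_l-\gamma\xi_l^2).$$
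Let $r=(\mathrm{Re}\,\gamma)^{-1/2}$. Call a group *active at $v$* if $|\xi_G|\le J^{0.02}r$.

**Lemma 9.** *Suppose that $J^{0.99}\le\mathrm{Re}\,\gamma\le J^{1.6}$, $|\gamma|\le M\,\mathrm{Re}\,\gamma$ and $|\lambda-\lambda_*|\le\Delta/(100m)$.*

*(a) We have $|A_I|\le M\mathcal N$, and inactive groups contribute negligibly. A relative change of $O(1/\Lambda)$ in $\gamma$ and $\lambda$ changes $A_I$ by at most $M\mathcal N/\Lambda$.*

*(b) Let $h$ be holomorphic with $|h-1|\le J^{-0.01}$ for $|\xi|\le J^{0.03}r$ and $|\eta|\le J^{-0.8}$. Restricting the sum to active groups and inserting the factor $h(\xi_l,\eta_l)$ changes it by at most $J^{-0.01}M\mathcal N$.*

*Proof.* For complex $|t|\le1/r$,
$$e^{t\xi-\gamma\xi^2}=\int(4\pi\gamma)^{-1/2}e^{(t-\mathrm is)^2/(4\gamma)}e^{\mathrm is\xi}\,ds.$$
The kernel has $L^1$ norm at most $M$, and its part with $|s|>\Delta$ is negligible, also on the bidiscs. So $A_I$ with the extra factor $e^{t\xi_l}$ is at most $M\mathcal N$ for real $|\lambda-\lambda_*|\le\Delta$. Borwein–Erdélyi extends this bound to complex $|\lambda-\lambda_*|\le\Delta/(20m)$. Cauchy's estimates and Gaussian decay give (a).

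Cauchy's estimates also bound the sum with the factor $\xi_l^a\eta_l^b$ by $a!\,b!\,r^a(M/J)^bM\mathcal N$. Let $h_0$ be the Taylor polynomial of $h$ of degree $\lfloor J^{0.02}\rfloor$ in each variable. Inserting $h_0-1$ gives at most
$$J^{-0.01}M\mathcal N\sum_{a,b\le J^{0.02}}(aJ^{-0.03})^a(bMJ^{-0.2})^b\le J^{-0.01}M\mathcal N.$$
On active groups $h-h_0$ is negligible, and on inactive groups $h_0e^{-\gamma\xi^2}$ is negligible. ∎

**Step 6: choosing primes.** The next lemma is a variant of Vinogradov's recurrence lemma.

**Lemma 10.** *Let $\sqrt K\le X\le J$. For $l\le m$, let $\alpha_l>0$ and $0<\zeta_l\le J^3$. Some prime $q\in[X,(1+1/\Lambda)X]$ has the following properties for every $l$:*

*(i) any integer within $\rho$ of $q\alpha_l$ is divisible by $q$;*

*(ii) no positive integer is within $\rho$ of $\zeta_l/q$.*

*Proof.* There are at least $X/(2m\Lambda)$ primes in the interval. Put $\theta=1/(10m^2\Lambda)$. It suffices to show that each condition excludes fewer than $\theta X$ primes for each $l$.

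The pairs $(q,k)$ violating (i) lie in a parallelogram of area at most $2\rho X$. If there are at least $\theta X$ of them, Pick's theorem forces them to be collinear. Let $(b,a)$ be the primitive direction of their line. Comparing the extreme pairs gives $1\le b\le2/\theta$ and $|b\alpha_l-a|\le4\rho/(\theta X)$. Thus $|aq-bk|\le10\rho/\theta<1$, so $aq=bk$. Since $q>b$ is prime, $q$ divides $k$, a contradiction.

A prime violating (ii) divides one of at most $4\rho X+1$ positive integers near $\zeta_l$. Each of these has at most $5m$ prime factors. ∎

**Step 7: two relations.** Put $\gamma_+=(\tau/\lambda_*+\mathrm i)\tau/2$, $\gamma_-=\lambda_*^2/(2\sqrt J)$ and $A^\pm(v)=\sum_IA_I(v;\gamma_\pm,\lambda_*)$. We show that
$$\Big|\sum_{1\le n\le\Lambda^3}n^{-1/2}A^\pm(vn^{\pm1})\Big|\le M\mathcal N/\Lambda.\tag{11}$$
The plus sign applies when $(1+8\kappa)K\le v\le J^{0.39}$, and the minus sign when $J^{0.37}\le v\le(1-8\kappa)J/K$.

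In both cases we choose $\lambda_0$ and $y$ with $\lambda_0y=\tau$ and $\lambda_0=\lambda_*(1+O(1/\Lambda))$, and set $j=\lfloor\lambda_0\rfloor$. We apply Lemma 10 to the units of $S$, the wall units and the retained high units, as follows.

| Sign | $X$ | Choice | $q\alpha_l$ | $\zeta_l/q$ |
|---|---|---|---|---|
| $+$ | $v\tau/(2\pi\lambda_*)$ | $y=2\pi q/v$ | $w_ly/(2\pi)$ | $\lambda_0/w_l$ |
| $-$ | $\lambda_*/v$ | $\lambda_0=qv$ | $\lambda_0/w_l$ | $w_ly/(2\pi)$ |

Put $z_0=1+\mathrm iy$. For $l\in S$, the number $t_l(z_0)$ is at distance at least $\rho$ from $2\pi\mathrm i\mathbb Z$. Otherwise $w_l<K+1$, and $w_ly/(2\pi)$ is within $\rho$ of an integer, which is positive because $w_ly\ge1/M$. In the minus case this contradicts (ii). In the plus case, (i) gives $w_l\ge(1-\rho)v>K+1$. The product form of $\mathcal R$ now gives
$$|\mathcal R(z_0)|\ge e^{-Q},\quad|B(t_l(z_0))|=O(1/\rho),\quad|\mathcal R'/\mathcal R|\le Q\ \text{ on }|z-z_0|\le J^{-0.4}.\tag{12}$$
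Below, we classify each block by its smallest slope.

*Plus sign: expanding $V$ in poles.* Integrate on a circle about $\mathrm iy$ with radius in $[2,3]$ that stays $1/(10w)$ away from the poles of a given wall unit. Up to a negligible error, that unit contributes
$$a\sum_kw^{-1}\mathcal R(p_k)(p_k-\mathrm iy)^{-j-1}\tag{13}$$
to $V(j,y)$, where the sum is over the enclosed poles. Those with $|\mathrm{Im}\,p_k-y|\ge J^{-0.49}$ contribute negligibly.

For $k\ge1$, let $v_k=2\pi k/y=kv/q$ and $\xi=\log(w/v_k)$. Then $p_k-\mathrm iy=1+\eta+\mathrm iy(e^{-\xi}-1)$. With $\gamma=(y+\mathrm i)\tau/2$,
$$-(j+1)\log(p_k-\mathrm iy)=-j\eta+\mathrm i\tau\xi-\gamma\xi^2+O\big(J(|\xi|^3+|\xi\eta|+|\eta|^2)+|\xi|+|\eta|\big).$$
Here $r\le MJ^{-1/2}$, so the error is $O(J^{-0.2})$ on the domain of Lemma 9(b). By that lemma and (12), the $k$th poles of a block $I$ contribute
$$\mathcal R(z_0)\,v_k^{-1/2}\big(A_I(v_k;\gamma,j)+O(J^{-0.01}M\mathcal N)\big).$$
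The contribution is negligible unless $I$ has a group active at $v_k$. There are three ranges.

- Blocks above $J^{0.52}$ and high clusters are negligible, by (ii) and (9).
- A group in a block between $J^{0.45}$ and $J^{0.52}$ is active for at most $1+MwJ^{-0.48}$ values of $k$. These blocks contribute at most $|\mathcal R(z_0)|J^{-0.21}\mathcal N$ in total.
- In a block below $J^{0.45}$, activity implies $|qw_G/v-k|<\rho$. So each group has at most one active $k$, and (i) gives $v_k=nv$ for an integer $n$.

Divide the negligible quantity $V$ by $\mathcal R(z_0)v^{-1/2}$. The second range contributes at most $J^{-0.015}\mathcal N$. The third consists of at most $m$ terms, and those with $n>\Lambda^3$ total at most $M\Lambda^{-3/2}\mathcal N$. Every group active at some $nv$ with $n\le\Lambda^3$ is in the third range. Lemma 9(a) lets us replace $(\gamma,j)$ by $(\gamma_+,\lambda_*)$, which proves (11).

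*Minus sign: expanding $\tilde V$ in harmonics.* Let $\psi=\chi\psi_{j,y}$. For $|s|\le J^{0.3}$,
$$\psi(\lambda_0+s)=\psi(\lambda_0)e^{sz_0-s^2/(2\sqrt J)}h(s),\qquad h=1+O(J^{-0.4}).$$
By Lemma 1, $\mathcal T$ is the product of the operators $\psi\mapsto\psi-e^{-\beta_l}\psi(\cdot+w_l)$, $l\in S$. Each extracts the factor $1-e^{t_l(z_0)}$ and replaces $h(s)$ by
$$h(s)+B(t_l(z_0))\Big(h(s)-e^{-(2sw_l+w_l^2)/(2\sqrt J)}h(s+w_l)\Big).$$
Shrink the radius by $J^{0.3}/(2m)$ at each factor. By (12) and Cauchy's estimate, $h$ changes by at most $QJ^{-0.2}$ each time. Therefore $\mathcal T\psi=\mathcal R(z_0)\psi\cdot(1+O(J^{-0.1}))$ for $|s|\le J^{0.3}/2$.

Now let $v_k=\lambda_0/k$, $\xi=\log(w/v_k)$ and $\gamma=\lambda_0^2/(2\sqrt J)$, so that $r=\Theta(J^{-3/4})$. The $k$th harmonic has frequency $\lambda=\lambda_0e^\xi$ and coefficient $ae^{-\lambda(1+\eta)}$. Writing $s=\lambda-\lambda_0$,
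$$-\lambda\eta+\mathrm isy-\frac{s^2}{2\sqrt J}=-\lambda_0\eta+\mathrm i\tau\xi-\gamma\xi^2+O(J^{-0.4})$$
on the domain of Lemma 9(b). Hence the $k$th harmonics of $I$ contribute
$$\mathcal R(z_0)\psi(\lambda_0)e^{-\lambda_0}\,v_k^{1/2}\big(A_I(v_k;\gamma,\lambda_0)+O(J^{-0.01}M\mathcal N)\big).$$
Again the contribution is negligible without an active group. The common factor $\mathcal R(z_0)\psi(\lambda_0)e^{-\lambda_0}$ has modulus at least $e^{-Q}$. After dividing by it, the cases are as follows.

- High clusters are negligible by (9) and (i), since their indices satisfy $1\le k\le K<q$.
- Blocks below $J^{0.22}$ are negligible by (10) and (13). Indeed, (ii) keeps the heights of their poles at distance more than $J^{-0.23}$ from $y$.
- A group in a block between $J^{0.22}$ and $J^{0.28}$ has $O(1+J^{0.27}/w)$ active indices. These blocks contribute at most $MJ^{0.16}\mathcal N$.
- In a block above $J^{0.28}$, activity implies $|qv/w_G-k|<\rho$. So each group has at most one active $k$, and $v_k=v/n$ for an integer $n$.

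Divide by $v^{1/2}\ge J^{0.185}$ and finish as before. This proves (11) for the minus sign.

**Step 8: Möbius inversion.** Use the plus sign if $I_*$ is below $J^{0.38}$, and the minus sign otherwise. Let $\mathcal V$ be the set of $v$ with $|\log(v/w_G)|\le m^2r$ for some $G\subseteq I_*$.

For $v\in\mathcal V$ and $1\le a\le\Lambda$, relation (11) applies at $va^{\pm1}$. Multiply it by $\mu(a)a^{-1/2}$, where $\mu$ is the Möbius function, and sum over $a$. We obtain
$$\Big|A^\pm(v)+\sum_{\Lambda<k\le\Lambda^4}e_kk^{-1/2}A^\pm(vk^{\pm1})\Big|\le M\Lambda^{-1/2}\mathcal N,$$
where $|e_k|$ is at most the number of divisors of $k$, hence $O(k^{1/4})$. Each group is active for at most one such $k$, so at most $m$ terms are non-negligible. Thus $|A^\pm(v)|\le M\Lambda^{-1/4}\mathcal N$. On $\mathcal V$, the blocks other than $I_*$ are inactive.

Finally,
$$\int_0^\infty A_{I_*}(v;\gamma_\pm,\lambda_*)\,v^{\mathrm i\tau}\,\frac{dv}v=\sqrt{\pi/\gamma_\pm}\;\Theta_{I_*}(\tau,\lambda_*).$$
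The set $\mathcal V$ has logarithmic length at most $2m^3r$. Its complement contributes $O(mre^{-m^4})$. Since $\mathcal N\ge e^{-O(m^2)}$, we conclude that $\mathcal N\le M\Lambda^{-1/4}\mathcal N$. This is false when $C_1$ is large enough. ∎

### 6.3 Proof of Lemma 3

Link frequencies at distance at most 1, and choose one frequency $\lambda_\nu$ in each component. Then $g=\sum_\nu e^{\lambda_\nu\cdot x}h_\nu$, where the frequencies of $h_\nu$ have norm at most $n$. Put $A_\nu=\sup_{\mathbb B}|h_\nu|$ and $\ell_\nu=\lambda_\nu\cdot x+\log A_\nu$. The upper bound in (a) is immediate.

Let $\delta'=\delta/(4n^2)$. A set of volume $\delta'$ occupies a fraction at least $\delta'/d$ of some chord from a maximizer of $|h_\nu|$. By Turán–Nazarov, $|h_\nu|\ge(\delta'/d)^{O(n)}A_\nu$ outside volume $\delta'$.

Let $R=(nd/\delta)^C$ for a large constant $C$, and set
$$\tilde g_\nu=\sum_{\|\lambda_{\nu'}-\lambda_\nu\|\le R}e^{(\lambda_{\nu'}-\lambda_\nu)\cdot x}h_{\nu'}.$$
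A random choice gives a unit vector $v$ with $|v\cdot(\lambda-\lambda')|\ge\|\lambda-\lambda'\|/(n^2d)$ for all pairs of frequencies. Apply Lemma 8 to the nodes $v\cdot(\lambda-\lambda_\nu)/n$, with multiplicities, interpolating 1 near component $\nu$ and 0 elsewhere. This expresses $h_\nu$ as a combination of the derivatives $\partial_v^k\tilde g_\nu$, $k<n$, with coefficient sum $(2nd)^{O(n)}$.

Apply Lemma 7 to successive derivatives on lines parallel to $v$. It follows that $|\tilde g_\nu|\ge e^{-D_0}A_\nu$ outside volume $2\delta'$, where $D_0=O(n\log R)$.

For pairs with $\|\lambda_{\nu'}-\lambda_\nu\|>R$, remove the slab $|\ell_\nu-\ell_{\nu'}|\le D_0+\log(2n)$. Its volume is $O(dD_0/R)\le\delta'$. At each remaining point, take $\nu$ maximizing $\ell_\nu$. Then $|g|\ge e^{-D_0}\Phi/2$, which proves (a).

For (b), restrict $h_\nu$ to a line through the origin. Turán–Nazarov bounds it by $e^{O(n^2)}A_\nu$ on $[-20n,20n]$. Borwein–Erdélyi then bounds its homogeneous Taylor term of degree $k$ by $2^{-k}e^{O(n^2)}A_\nu$ on $\mathbb B$.

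Cut along the hyperplanes $\ell_\nu-\ell_{\nu'}\in\{0,\pm T\}$, with $T=D_0+\log(100n)$. On a cell where $\ell_\nu$ is maximal,
$$g/\Phi=\sum_{\nu'}e^{\ell_{\nu'}-\ell_\nu}h_{\nu'}/A_{\nu'}.$$
Drop the terms whose exponent is below $-T$. In the others, replace both factors by Taylor polynomials of degree $O(T+n^2)$. After scaling, this gives a polynomial within 1 of $6e^{D_0}g/\Phi$, as required. ∎

### 6.4 Proof of Theorem 4

Constant units can be absorbed into $a_0$. Put $\delta_1=\delta m^{-10d}$ and $\Gamma=\delta_1^{-C}$ for a large constant $C$.

*Bands and cells.* Sort the numbers $\max(1,\|w_l\|)$ together with 1, and cut wherever consecutive values differ by a factor above $\Gamma$. This divides the units into bands and keeps partners together. Band 0 has norms at most $\Gamma^m$; put $W_0=1$. Each band $s\ge1$ has norms in $[W_s/\delta_1,\Gamma^mW_s/\delta_1]$ for some $W_s\ge1$.

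Cut $\mathbb B$ wherever $t_l(x)$ or $w_l\cdot x$ equals a multiple of $1/(1000m)$ in $[-2,2]$, and wherever $w_l\cdot x=\pm\delta_1\|w_l\|$. There are at most $m^{3d}$ cells. Abandon those in which a unit outside band 0 has $|t_l|<2$ or $|w_l\cdot x|<\delta_1\|w_l\|$, assigning them the zero polynomials. Their total volume is $O(md\delta_1)$.

Fix a remaining cell. Choose $\theta\in[1,2]$ as the midpoint of a grid interval containing no $|t_l|$. Likewise choose $\omega\in[1/20,1/10]$ for the values $|w_l\cdot x|$. Write $f=\sum_sf_s$ by bands, assigning all constant terms of the harmonic expansions to band 0.

*An approximation with a certificate.* Split each unit into an exact part and a remainder $R$.

- If $|t_l|<\theta$, keep $-1/t_l$ exactly, and let $R(t)=B(t)+1/t$.
- If $|t_l|>\theta$, keep the constant and the harmonics with $k<J$ exactly, and let $R$ be the sum of the other harmonics.

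If $|w_l\cdot x|>\omega$, truncate $R$ after $N$ terms, using its Taylor series at 0 in the first case and its harmonics in the second. If $|w_l\cdot x|<\omega$, use instead the Taylor polynomial of $R$ of degree $N$ at $t_l(0)$. Here $N\ge10J^2$ will be fixed below. Call the resulting functions $g_s$, and put
$$g=\sum_sg_s,\qquad g_{s,j}(x)=\partial_z^j\,g_s((1+z)x)\big|_{z=0}.$$

Fix $x$ in the cell. For a unit of band $s$, let $u=w_l\cdot x$ and $t=t_l(x)$, and let $e(z)$ be the error in $R$ at $(1+z)x$.

If $|u|>\omega$, the error is $O(2^{-N}e^{2J-J|t|})$ on the complex disc of radius $1/4$ about $t$. If $|u|<\omega$, Cauchy's estimate on the disc of radius $1/2$ about $t-u$ gives $|e(z)|=O((4|u|)^Ne^{2J-J|t|})$ for $|z|\le1$. In both cases, for $j\le2J$,
$$|e^{(j)}(0)|,\quad W_s^j|e(0)|\ \le\ 2^{-N}e^{J^2}|u|^je^{-J|t|}.$$

These bounds hold on the bidiscs of the univariate network $z\mapsto f_s((1+z)x)$. The gaps around $\theta$ and $\omega$ ensure that all units of a group use the same rule, and the rules respect the symmetry $B(-t)=-1-B(t)$. Summing over groups and applying Theorem 2, we find a $j$ for which both total errors are at most $2^{-N/2-1}$ times the modulus of the $j$th derivative of that network. That modulus is therefore at most $2|g_{s,j}(x)|$. So, everywhere on the cell,
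$$|f_s-g_s|\le2^{-N/2}\max_{j\le2J}W_s^{-j}|g_{s,j}|.\tag{14}$$

Let $\Pi$ be the product of the $t_l$ with $|t_l|<\theta$, and define
$$H=\Pi^{4J+2}\Big(g^2-(m+1)2^{-N}\sum_s\sum_{j\le2J}W_s^{-2j}g_{s,j}^2\Big).$$
The functions $H$, $\Pi^2g$ and $\Pi^{j+1}g_{s,j}$ are exponential polynomials of order at most $n=(mN)^{O(1)}$. By (14), wherever $H>0$ in the cell, $f$ is nonzero and has the sign of $g$.

*The certificate almost always succeeds.* Along a ray, the $j$th derivative of $g_s$ is an exponential polynomial divided by $\Pi^{j+1}$. Its frequencies are at most $(J+N)\Gamma^mW_s/\delta_1$ in modulus. Apply Lemma 7 to the successive numerators and to $\Pi$, and integrate in polar coordinates. Outside volume $\delta_1$,
$$W_s^{-j}|g_{s,j}|\le(n\Gamma^m/\delta_1)^{O(J)}|g_s|\le2^{N/4}|g_s|\qquad(j\le2J).\tag{15}$$
The last inequality holds for a suitable $N=(md\log(1/\delta))^{O(1)}$, which we now fix.

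It remains to exclude cancellation between bands. Some $g_s$ is not identically zero, since otherwise (14) would force $f\equiv0$. Apply Lemma 3(a), with parameter $\delta_1$, to each nonzero $\Pi g_s$. The quantities $J$, $N$, $n$ and the resulting $D$ are all at most $\delta_1^{-O(1)}$, with exponent independent of $C$.

For large $C$, frequencies from different bands are therefore at distance at least $\Gamma/2$. The slabs on which two affine functions from different bands differ by at most $D+\log(4mn)$ have total volume at most $\delta_1$. Outside these slabs and the exceptional sets, one band dominates, and $|g|\ge\frac12\max_s|g_s|>0$. With (15), this shows that $H>0$ on the cell outside volume $O(m\delta_1)$.

*Passing to polynomials.* Apply Lemma 3(b), with parameter $\delta_1$, to $H$ and to $\Pi^2g$; if either vanishes identically, take the zero polynomial. Subdivide the cell by both arrangements. This gives $P_{\mathcal C}$ and $\tilde P_{\mathcal C}$.

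The total volume lost is $O(m^{3d+1}d\,\delta_1)\le\delta$. We used one arrangement of polynomially many hyperplanes, followed by another inside each of its cells. The stated bounds on the partition follow. ∎

### 6.5 Proof of Theorem 5

Apply Theorem 4 with $\delta=\varepsilon$. In a convex cell, the points within $\varepsilon$ of its boundary have volume at most $\varepsilon$ times its surface area. That area is at most twice the sum of the areas of its coordinate projections. Every line meets at most $D$ cells, so these points have total normalized volume $O(d^2D\varepsilon)$.

Let $P$ be one of $P_{\mathcal C}-1$ and $\tilde P_{\mathcal C}\pm1$. Suppose that $P(x)\ne0$ and that, in Frobenius norm,
$$\|\nabla^{k+1}P(x)\|\le\|\nabla^kP(x)\|/(2\varepsilon)\qquad(0\le k<D).\tag{16}$$
On the ε-ball about $x$, Taylor's formula gives $|P-P(x)|\le(e^{1/2}-1)|P(x)|$. So $P$ keeps its sign there.

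If (16) fails, then $\|\partial_i\nabla^kP\|>\|\nabla^kP\|/(2d\varepsilon)$ at $x$ for some $k$ and some coordinate $i$. Contract $\nabla^kP$ with a standard Gaussian tensor to obtain a scalar polynomial $h$. Two jointly Gaussian centred variables of equal variance are exchangeable. Hence $|\partial_ih(x)|>|h(x)|/(2d\varepsilon)$ with probability at least $1/2$.

Apply Lemma 7 on each of the at most $D$ cells met by a line in direction $i$, and use Fubini's theorem. This shows that (16) fails on volume at most $\varepsilon(dD)^{O(1)}$. Every other point of $S_\pm$ that is farther than $\varepsilon$ from the cell boundaries has its whole ε-ball in $S_\pm$, where $f$ does not vanish. ∎

### 6.6 Proof of Theorem 6

We may assume $f\not\equiv0$. We use two standard bounds [2]. A subset of $\mathbb R^d$ described by $s$ polynomials of degree at most $D$ has total Betti number $(sD)^{O(d)}$. If the description also has one block of $d$ existential quantifiers, quantifier elimination gives the bound $(sD)^{\mathrm{poly}(d)}$.

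For (a), every component of $\Omega$ with volume above $\delta$ meets $S_+$, and so contains a component of $S_+$. Counting cell by cell, $S_+$ has $D^{O(d)}$ components.

For (b), take $\delta=\varepsilon^d/2$. Every ε-ball inside $\Omega$ meets $S_+$, so
$$\Omega^{-\varepsilon}\subseteq S_+^{+\varepsilon}\subseteq\Omega^{+\varepsilon}.$$
The map in homology therefore factors through the middle set. That set is described by $D^{O(d)}$ polynomials of degree at most $D$ and one block of $d$ existential quantifiers. Its total Betti number is $D^{\mathrm{poly}(d)}$. ∎
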